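# Steering with truncated conjugate gradients: sharp decrease guarantees for indefinite trust-region models

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether truncated conjugate gradient (CG) steps can pass the steering test in the adaptive augmented Lagrangian method of Curtis, Jiang and Robinson. The answer rests on an extension of Yuan's half-decrease theorem to indefinite matrices. Convexify a quadratic model by adding the least possible multiple $\nu\ge0$ of the identity to its Hessian. In exact arithmetic, truncated CG on the *original* model, run to the boundary or to a zero residual, achieves at least the optimal decrease of the convexified model over a ball of half the radius. Consequently, it attains the fraction $(1-h)/(2-h)$ of the globally optimal decrease, where $h\in[0,1]$ is the ratio of $\nu$ to the optimal trust-region multiplier. This fraction is sharp for every $h$. For a gradient projection variant, the half-radius comparison extends to bound constraints, with an error $O(1/N)$ after $N$ cycles. With sufficiently accurate steps of these kinds, the steering loop terminates for all problems and all steering steps if and only if the steering fraction is at most $1/2$.

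**Keywords** Nonconvex optimization · Trust-region subproblem · Truncated conjugate gradients · Augmented Lagrangians · Steering methods

**Mathematics Subject Classification** 65F10 · 65K05 · 90C06 · 90C20 · 90C30

## 1 Introduction

The truncated CG method of Steihaug [16] and Toint [17] has been a standard solver for large trust-region subproblems for four decades. It needs only matrix-vector products and a few stored vectors. Yuan [18] explained part of its success by proving that, on a strictly convex model, it attains at least half of the optimal decrease. No constant fraction is possible for all nonconvex models, and for these one usually relies on the Cauchy decrease obtained in the first CG iteration [5, Sect. 7.5].

Cauchy decrease is too weak a guarantee for the adaptive augmented Lagrangian (AL) method of Curtis, Jiang and Robinson [7]. That method compares two steps. A *steering step* reduces a convex model of the constraint violation within a radius $\theta$. A *trial step* reduces a possibly indefinite model of the AL within a radius that tends to $\Gamma\theta$, with $\Gamma\in(1,2]$, as the penalty parameter vanishes. The parameter is decreased until the trial step achieves a fraction $\kappa_3$ of the steering step's progress toward linearized feasibility, or meets a feasibility target. This loop is proved finite in [7] when both steps are Cauchy steps. In the equality constrained experiments there, however, both are computed by truncated CG. Can a truncated CG step keep pace with an arbitrarily good steering step, and how small must the penalty parameter become before it does?

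We answer these questions by proving decrease guarantees for truncated CG on arbitrary symmetric matrices. All results assume exact arithmetic.

- A run that ends on the boundary or with a zero residual achieves at least the optimal decrease of the convexified model at half the radius (Theorem 3.3). We also bound the loss from stopping earlier.
- Such a run attains the sharp fraction $(1-h)/(2-h)$ of the globally optimal decrease (Theorem 3.4). The value $h=0$ gives Yuan's theorem, and $h=1$ occurs only in the so-called hard case. Truncated CG can therefore be poor only near the hard case. The better of its step and a step along a leftmost eigenvector always attains one third, which is also sharp.
- With sufficiently accurate truncated steps, the steering loop is finite whenever $\kappa_3<\Gamma/2$. At infeasible iterates, we bound the accepted penalty parameter from below without reference to the norm or condition number of the Jacobian. Both conclusions can fail when $\kappa_3>\Gamma/2$.

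Section 2 recalls the steering loop and truncated CG. The decrease guarantees, including a version for bound constraints, are proved in Sect. 3 and applied to steering in Sect. 4. Section 5 contains closing remarks.

Steering rules for exact penalty methods are developed in [3], and an inexact version appears in [2]. The implementation in [6] avoids the above questions by applying the steering test to Cauchy steps only. Other analyses of truncated CG on indefinite matrices concern local convergence near non-isolated minimizers [15], or modify the method by regularization [8] or randomization [9]. The Lanczos method [10] has guarantees relative to the global solution [4], but it continues after reaching the boundary and must store or regenerate a Krylov basis. We know of no published extension of Yuan's bound to the unmodified Steihaug–Toint step for indefinite models.

*Notation* All norms are Euclidean or spectral, $e_i$ is a coordinate vector, and $P_C$ is the projection onto $C$. We study one iteration of the AL method and omit its index, so subscripts on steps count CG iterations.

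## 2 The steering loop and truncated conjugate gradients

Consider the problem

$$\underset{x}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\quad l\le x\le u,$$

where $f$ and $c$ are twice continuously differentiable. Fix an iterate $(x,y)$ of [7, Algorithm 4], with $l\le x\le u$, at which that algorithm does not stop. Let $c$ and $J$ be the constraint value and Jacobian at $x$, and set $v:=\frac12\|c\|^2$. Let $g_\ell$ and $H$ be the gradient and Hessian of the Lagrangian $f-c^Ty$ with respect to $x$. For a penalty parameter $\mu>0$, the predicted reductions are

$$\begin{aligned}
\Delta q_v(s)&:=-c^TJs-\tfrac12\|Js\|^2,\\
\Delta q_\ell(s)&:=-g_\ell^Ts-\tfrac12s^THs,\\
\Delta q(s;\mu)&:=\mu\Delta q_\ell(s)+\Delta q_v(s).
\end{aligned}$$

Steps belong to the box $C:=\{s:l\le x+s\le u\}$. With $F_{\rm FEAS}:=P_C[-J^Tc]$ and $F_{\rm AL}(\mu):=P_C[-\mu g_\ell-J^Tc]$, the two radii are

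$$\theta:=\min\{\hat\delta,\delta\|F_{\rm FEAS}\|\},\qquad \Theta(\mu):=\Gamma\min\{\hat\delta,\delta\|F_{\rm AL}(\mu)\|\}.\tag{2.1}$$

Here $\delta>0$ is a constant and $\hat\delta>0$ is the current radius bound. The factor $\Gamma\in(1,2]$ comes from [7, Algorithm 2] and does not depend on $\mu$. Without bounds, $\Gamma=2$ if $\|J^Tc\|\le\theta$, and otherwise

$$\Gamma=\min\big\{2,\tfrac12\big(1+\gamma^i\|J^Tc\|/\theta\big)\big\},\tag{2.2}$$

where $\gamma\in(0,1)$ is a constant and $i$ is the largest integer with $\gamma^i\|J^Tc\|>\theta$.

A steering step is any $r\in C$ with $\|r\|\le\theta$ that attains a prescribed fraction of the Cauchy decrease for $\Delta q_v$. We write

$$V:=\Delta q_v(r).$$

Then $V>0$ unless $F_{\rm FEAS}=0$. In the latter case, since the algorithm has not stopped, $c=0$ and $F_{\rm AL}(\mu)\ne0$ for all $\mu>0$; see [7, Lemmas 3.1 and 3.5].

The *steering loop* multiplies $\mu$ by a constant $\gamma_\mu\in(0,1)$ until $F_{\rm AL}(\mu)\ne0$ and the trial step $s$, recomputed for each $\mu$, satisfies

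$$\Delta q_v(s)\ge\min\big\{\kappa_3V,\ v-\tfrac12(\kappa_tt)^2\big\}.\tag{2.3}$$

The constants $\kappa_3$ and $\kappa_t$ lie in $(0,1)$, and $t>0$ is the current feasibility target.

The trial step approximately maximizes

$$D(s):=b^Ts-\tfrac12s^TBs\tag{2.4}$$

over $s\in C$ with $\|s\|\le\Theta(\mu)$, where $b=-\mu g_\ell-J^Tc$ and $B=\mu H+J^TJ$. When there are no bounds, Algorithm 1 applies.

---

**Algorithm 1** Truncated CG, given $B=B^T$, $b\neq0$ and $\Theta>0$

Set $s_0\leftarrow0$ and $\rho_0\leftarrow p_0\leftarrow b$. For $i=0,1,\dots$:

1. Set $\alpha_i\leftarrow\|\rho_i\|^2/p_i^TBp_i$ if $p_i^TBp_i>0$, and $\alpha_i\leftarrow\infty$ otherwise.
2. If $\alpha_i=\infty$ or $\|s_i+\alpha_ip_i\|\ge\Theta$, **return** the point $s_{i+1}=s_i+\tau p_i$ with $\tau>0$ and $\|s_{i+1}\|=\Theta$.
3. Set $s_{i+1}\leftarrow s_i+\alpha_ip_i$ and $\rho_{i+1}\leftarrow\rho_i-\alpha_iBp_i$.
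4. If $\rho_{i+1}=0$ or an optional stopping test holds, **return** $s_{i+1}$.
5. Set $p_{i+1}\leftarrow\rho_{i+1}+(\|\rho_{i+1}\|^2/\|\rho_i\|^2)p_i$.

---

We call a run *complete* if it ends on the boundary or with a zero residual.

To see why Cauchy decrease cannot justify (2.3), take $f\equiv0$, $y=0$, $J^TJ=\operatorname{diag}(1,\Lambda)$, $-J^Tc=(1,1)$ and $\theta=1$. The step $(1,0)$ gives $\Delta q_v=1/2$. A step along the gradient gives at most $2/(1+\Lambda)$, whatever the value of $\mu$. A guarantee that is independent of $\|J\|$ must therefore use the later CG iterations.

## 3 Decrease guarantees for indefinite models

In this section, $D$ is given by (2.4) with an arbitrary symmetric $B$. Define

$$\nu:=\max\{0,-\lambda_{\min}(B)\},\qquad D_\nu(z):=D(z)-\tfrac12\nu\|z\|^2,\qquad\rho(w):=b-Bw.$$

The concave function $D_\nu$ is the decrease in the convexified model. The number $\nu$ appears only in the analysis, and no algorithm below needs to know it.

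Since $B\succeq-\nu I$, we have $D(z)\le D(w)+\rho(w)^T(z-w)+\frac12\nu\|z-w\|^2$. Hence

$$\|z-w\|\le\|z\|\quad\Longrightarrow\quad\rho(w)^T(z-w)\ge D_\nu(z)-D(w).\tag{3.1}$$

This replaces the gradient inequality for convex models, but only on the ball of radius $\|z\|$ around $z$. Our plan is to show that CG cannot leave this ball before its decrease reaches $D_\nu(z)$.

### 3.1 Comparison with the convexified model

For use in Sect. 3.3, we allow a general starting point $s_0$ and a subspace $S$. A *CG path* is a sequence $s_0,\dots,s_N$ obtained by applying the recurrences of Algorithm 1 to the restriction of $D$ to $s_0+S$. Thus $s_{i+1}=s_i+\tau_ip_i$, where $\tau_i=\alpha_i<\infty$ for $i<N-1$ and $\tau_{N-1}$ is any finite number in $(0,\alpha_{N-1}]$. For $i<N$, the vector $\rho_i\ne0$ is the projection of $\rho(s_i)$ onto $S$.

The $\rho_i$ are mutually orthogonal, the $p_i$ are $B$-conjugate, and

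$$p_k=\|\rho_k\|^2\sum_{j=0}^k\frac{\rho_j}{\|\rho_j\|^2}.\tag{3.2}$$

These classical identities [11] require only symmetry and nonzero denominators in the preceding iterations.

**Lemma 3.1** *On a CG path, for $0\le j<i\le N$, we have $\rho_j^T(s_j-s_0)=0$ and*

$$0<\rho_j^T(s_i-s_0)\le2\big(D(s_i)-D(s_j)\big).$$

*Proof* By (3.2), $\rho_j^Tp_k$ equals $0$ for $k<j$ and $\|\rho_k\|^2$ for $k\ge j$. This gives the first claim and

$$\rho_j^T(s_i-s_0)=\sum_{k=j}^{i-1}\tau_k\|\rho_k\|^2>0.$$

Whatever the sign of the curvature, $\tau_kp_k^TBp_k\le\|\rho_k\|^2$. Therefore

$$D(s_{k+1})-D(s_k)=\tau_k\|\rho_k\|^2-\tfrac12\tau_k^2p_k^TBp_k\ge\tfrac12\tau_k\|\rho_k\|^2.$$

Summing over $k=j,\dots,i-1$ completes the proof. □

**Lemma 3.2** *Consider a CG path and a point $z$ with $\|z-s_0\|\le\|z\|$ and $D_\nu(z)>D(s_N)$. Suppose that*

$$(\rho(s_i)-\rho_i)^T(z-s_i)\le0\quad\text{for }0\le i<N,\tag{3.3}$$

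*as is automatic when $S$ is the whole space. Then, for $0\le i<N$,*

$$\rho_i^T(z-s_0)\ge D_\nu(z)-D(s_i)\quad\text{and}\quad\|z-s_{i+1}\|<\|z-s_0\|.\tag{3.4}$$

*Proof* Assume that (3.4) holds for all indices below $i$. Then $\|z-s_i\|\le\|z\|$, so Lemma 3.1, (3.3) and (3.1) give

$$\rho_i^T(z-s_0)=\rho_i^T(z-s_i)\ge\rho(s_i)^T(z-s_i)\ge D_\nu(z)-D(s_i).$$

This is the first inequality for the index $i$.

Let $d:=s_{i+1}-s_0$. Since $D_\nu(z)>D(s_N)\ge D(s_{i+1})$, Lemma 3.1 now yields

$$\rho_j^T(z-s_0)>D(s_{i+1})-D(s_j)\ge\tfrac12\rho_j^Td>0\quad\text{for all }j\le i.$$

The vector $d$ lies in the span of the orthogonal vectors $\rho_0,\dots,\rho_i$. Thus

$$d^T(z-s_0)=\sum_{j=0}^i\frac{(\rho_j^Td)\,\rho_j^T(z-s_0)}{\|\rho_j\|^2}>\frac12\sum_{j=0}^i\frac{(\rho_j^Td)^2}{\|\rho_j\|^2}=\tfrac12\|d\|^2,$$

which is equivalent to the second inequality. □

We can now prove the comparison on which the remaining guarantees depend.

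**Theorem 3.3** *Let Algorithm 1 return $s=s_N$.*

*(i) If $\|s\|=\Theta$, then $D(s)\ge D_\nu(z)$ whenever $\|z\|\le\Theta/2$.*

*(ii) If $\|s\|<\Theta$, then for every $z$,*

$$D(s)\ge D_\nu(z)-\min\Big\{\|\rho_N\|\|z\|,\ \frac{2\|B\|\|z\|^2}{N^2}\Big\}.$$

*In particular, every complete run satisfies*

$$D(s)\ge\max_{\|z\|\le\Theta/2}\big\{b^Tz-\tfrac12z^T(B+\nu I)z\big\}.\tag{3.5}$$

*Proof* Put $E_i:=D_\nu(z)-D(s_i)$. There is nothing to prove if $E_N\le0$, so suppose that $E_N>0$. Lemma 3.2 with $s_0=0$ gives $\|z-s\|<\|z\|$. Hence $\|s\|<2\|z\|$, which proves (i).

For (ii), implication (3.1) gives $E_N\le\rho_N^T(z-s)\le\|\rho_N\|\|z\|$. To obtain the other bound, note that all steps are full and all curvatures are positive. The vector $p_i-\rho_i$ is zero for $i=0$ and a multiple of $p_{i-1}$ otherwise. By conjugacy, $p_i^TBp_i\le\rho_i^TB\rho_i\le\|B\|\|\rho_i\|^2$, and so

$$E_i-E_{i+1}=\tfrac12\alpha_i\|\rho_i\|^2\ge\frac{\|\rho_i\|^2}{2\|B\|}.$$

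It follows that

$$\sum_{i<N}\frac{\|\rho_i\|^2}{E_i^2}\le2\|B\|\sum_{i<N}\Big(\frac1{E_{i+1}}-\frac1{E_i}\Big)\le\frac{2\|B\|}{E_N}.$$

On the other hand, (3.4) and Bessel's inequality give $\sum_{i<N}E_i^2/\|\rho_i\|^2\le\|z\|^2$. By the Cauchy–Schwarz inequality, the product of the two sums is at least $N^2$. Thus $E_N\le2\|B\|\|z\|^2/N^2$. □

### 3.2 Comparison with the global solution

Let $D_*$ be the maximum of $D$ over a ball $\|z\|\le\theta$ with $\theta>0$. A point $z_*$ in this ball attains $D_*$ if and only if there is a multiplier $\lambda$ with

$$(B+\lambda I)z_*=b,\qquad\lambda\ge\nu,\qquad\lambda(\theta-\|z_*\|)=0;\tag{3.6}$$

see [12]. Define $h:=\nu/\lambda$ if $\nu>0$, and $h:=0$ otherwise. If $h=1$, then $b$ is orthogonal to the leftmost eigenspace, which is the hard case.

**Theorem 3.4** *Let $s$ be returned by a complete run of Algorithm 1 with $\Theta=\Gamma\theta$, where $0<\Gamma\le2$. Then*

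$$D(s)\ \ge\ \frac\Gamma2\Big(D_*-\tfrac12\nu\theta^2\Big)\ \ge\ \Gamma\,\frac{1-h}{2-h}\,D_*.\tag{3.7}$$

*For every $\Gamma\in(0,2]$ and $h\in[0,1]$, the last constant is best possible, already in two variables.*

*Proof* By (3.5), concavity of $D_\nu$ and $D_\nu(0)=0$,

$$D(s)\ge D_\nu\big(\tfrac\Gamma2z_*\big)\ge\tfrac\Gamma2D_\nu(z_*)\ge\tfrac\Gamma2\big(D_*-\tfrac12\nu\theta^2\big).$$

This proves (3.7) if $\nu=0$. If $\nu>0$, then (3.6) gives $\|z_*\|=\theta$ and

$$D_*=\tfrac12z_*^TBz_*+\lambda\theta^2\ge\big(\lambda-\tfrac12\nu\big)\theta^2.$$

Hence $\frac12\nu\theta^2\le\frac h{2-h}D_*$, which gives the second inequality.

For sharpness, let $\theta=1$ and first suppose that $h<1$. Fix $\Gamma'>\Gamma$ and set $K:=h(1-h)^2+(1-h)^3/\Gamma'$. For large $\Lambda$, define

$$B:=\operatorname{diag}(-h,\Lambda),\quad\zeta:=\frac{\sqrt{K/\Lambda}}{\Lambda+1},\quad z_*:=\big(\sqrt{1-\zeta^2},\,\zeta\big),\quad b:=(B+I)z_*.$$

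Then (3.6) holds with $\lambda=1$ and $\nu=h$. As $\Lambda\to\infty$,

$$\|b\|\to1-h,\qquad b^TBb\to\frac{(1-h)^3}{\Gamma'},\qquad D_*\to1-\frac h2.$$

The full first CG step has length $\|b\|^3/b^TBb\to\Gamma'$. For large $\Lambda$, the algorithm therefore returns $s=\Gamma b/\|b\|$, and

$$D(s)\to(1-h)\Big(\Gamma-\frac{\Gamma^2}{2\Gamma'}\Big).$$

Letting $\Gamma'\downarrow\Gamma$ gives the constant in (3.7).

For $h=1$, take $B=\operatorname{diag}(-1,1)$ and $b=(0,\eta)$ with $\eta\downarrow0$. Then $\lambda=\nu=1$, $D(s)=\eta^2/2$ and $D_*\ge1/2$. □

These examples also show that (3.5) is tight in both respects. By the case $h=0$, the radius $\Theta/2$ cannot be enlarged. By the case $h=1$, the shift $\nu$ cannot be reduced.

Second-order trust-region methods commonly compare their step with a step along a direction of negative curvature [5, Sect. 6.6]. This removes the dependence on $h$.

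**Corollary 3.5** *Let $s$ be returned by a complete run with $\Theta=\theta$, and suppose that $\nu>0$. Let $d$ be a unit vector with $b^Td\ge0$ and $d^TBd\le-\kappa\nu$, where $\kappa\in(0,1]$. Then*

$$\max\{D(s),D(\theta d)\}\ge\frac{\kappa}{1+2\kappa}D_*.$$

*For a leftmost eigenvector the constant is $1/3$, and this is best possible.*

*Proof* We have $D(\theta d)\ge\frac12\kappa\nu\theta^2$, so (3.7) gives $D_*\le2D(s)+D(\theta d)/\kappa$.

For sharpness, take the preceding example with $h=1/2$ and $\Gamma=1$. Append a variable with diagonal entry $-\nu'\in(-1,-\frac12)$ in $B$ and entry zero in $b$. This changes neither the CG run nor, by (3.6), the value $D_*$. In the limit considered above, with $\nu'\downarrow1/2$ as well, $D(s)\to1/4$, $D(\pm e_3)\to1/4$ and $D_*\to3/4$. □

### 3.3 Bound constraints

Now restrict the step to a box $C$ containing the origin. An additive loss is to be expected here. Indeed, if $b=0$ and $C$ is the nonnegative orthant, then deciding whether any positive decrease is possible is NP-complete [14].

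Call variable $j$ *binding* at $w\in C$ if it is at its lower bound with $[\rho(w)]_j\le0$, or at its upper bound with $[\rho(w)]_j\ge0$. Algorithm 2 alternates gradient projection with CG, following the idea of Moré and Toraldo [13]. Its rule for ending a CG phase is chosen to secure (3.3).

---

**Algorithm 2** Truncated CG with bounds, given $B$, $b$, $C$, $\Theta>0$, $N\ge1$ and a positive $L\ge\|B\|$

Set $w\leftarrow0$ and perform the following cycle $N$ times. If the route followed reaches a point of norm $\Theta$, **return** that point at once. Otherwise, **return** the final $w$.

1. Follow the arc $P_C[w+\alpha\rho(w)]$ from $\alpha=0$ to $\alpha=1/L$, and let $w$ be its endpoint.
2. Fix the variables that are binding at $w$. Follow a CG path from $w$ in the other variables, and let $w$ be its endpoint. The path may be empty or stopped early. It must stay in $C$, and it must end at any iterate where the projected residual vanishes or a fixed variable is no longer binding.

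---

The next proof combines Lemma 3.2 with the standard estimate for a projected gradient step [1, Lemma 2.3]. For trust-region guarantees for projected gradients on convex models, see [19].

**Theorem 3.6** *Let Algorithm 2 return $s$, and let $z\in C$.*

*(i) If $\|s\|=\Theta$ and $\|z\|\le\Theta/2$, then $D(s)\ge D_\nu(z)$.*

*(ii) If $\|s\|<\Theta$, then $D(s)\ge D_\nu(z)-L\|z\|^2/(2N)$.*

*Proof* Consider a projection phase from $w$ to $w'=P_C[w+\alpha\rho(w)]$, where $0<\alpha\le1/L$. The function

$$\phi(p):=D(w)+\rho(w)^T(p-w)-\frac{\|p-w\|^2}{2\alpha}$$

satisfies $\phi\le D$ and is maximized over $C$ at $w'$. Thus $D(w')\ge D(w)$. Together with Lemma 3.1, this shows that no phase decreases $D$.

Suppose that $E:=D_\nu(z)-D(s)>0$. We show by induction that no phase increases the distance to $z$, so that each phase starts with $\|z-w\|\le\|z\|$.

In a projection phase, strong concavity of $\phi$ and (3.1) give

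$$D(w')\ge\phi(z)+\frac{\|z-w'\|^2}{2\alpha}\ge D_\nu(z)+\frac{\|z-w'\|^2-\|z-w\|^2}{2\alpha}.$$

Since $D(w')\le D(s)$, we obtain

$$\|z-w'\|^2\le\|z-w\|^2-2\alpha E.\tag{3.8}$$

In a CG phase, each fixed variable $j$ is binding at every iterate $s_i$ from which a step is taken. Hence $[\rho(s_i)]_j[z-s_i]_j\le0$. Summing over the fixed variables gives (3.3), so Lemma 3.2 completes the induction.

The first phase strictly reduces the distance to $z$. Therefore $\|z-s\|<\|z\|$ and $\|s\|<2\|z\|$, which proves (i). In case (ii), inequality (3.8) holds $N$ times with $\alpha=1/L$, so $2NE/L\le\|z\|^2$. □

## 4 Steering with truncated steps

We return to the setting of Sect. 2, where $D=\Delta q(\cdot\,;\mu)$, and define

$$\chi:=\tfrac12\Gamma-\kappa_3,\qquad M:=\theta\|g_\ell\|+\theta^2\|H\|.$$

Because the violation is modeled by a Gauss–Newton term, all negative curvature comes from the Lagrangian:

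$$\nu\le\mu\|H\|.\tag{4.1}$$

### 4.1 Well-posedness

Suppose that $\chi>0$. We ask the following of the trial steps.

**Assumption 4.1** *For each $\mu$ with $F_{\rm AL}(\mu)\ne0$, the trial step satisfies $s\in C$ and $\|s\|\le\Theta(\mu)$. Its decrease $\Delta q(s;\mu)$ is at least that of the output of Algorithm 2 or, if there are no bounds, of Algorithm 1. If $V>0$ and that output has norm less than $\Theta(\mu)$, then*

- *for Algorithm 1, either $\|\rho_N\|\le\chi V/(6\theta)$ or $N^2\ge12\|B\|\theta^2/(\chi V)$;*
- *for Algorithm 2, $N\ge3L\theta^2/(\chi V)$.*

Every complete run of Algorithm 1 qualifies, and its first iteration supplies the Cauchy decrease required in [7, (3.11a)]. With Algorithm 2, one may take the better of its output and the Cauchy step.

**Lemma 4.1** *Suppose that $\chi>0$, $V>0$ and Assumption 4.1 holds. Then $F_{\rm AL}(\mu)\ne0$ and $\Delta q_v(s)\ge\kappa_3V$ for every positive*

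$$\mu\le\bar\mu:=\frac\chi6\min\Big\{\frac VM,\ \frac{\|F_{\rm FEAS}\|}{\|g_\ell\|}\Big\},\tag{4.2}$$

*where a quotient with zero denominator is $\infty$. Without bounds, $\bar\mu=\chi V/(6M)$.*

*Proof* Let $\omega:=\chi/6<1/6$. Since projections are nonexpansive,

$$\|F_{\rm AL}(\mu)-F_{\rm FEAS}\|\le\mu\|g_\ell\|\le\omega\|F_{\rm FEAS}\|.$$

Hence $F_{\rm AL}(\mu)\ne0$, and (2.1) gives

$$(1-\omega)\Gamma\theta\le\Theta(\mu)\le(1+\omega)\Gamma\theta\le\tfrac73\theta.\tag{4.3}$$

Set $\sigma:=(1-\omega)\Gamma/2\in(0,1)$ and $z:=\sigma r$. Then $z\in C$ and $\|z\|\le\min\{\theta,\Theta(\mu)/2\}$. By concavity, $\Delta q_v(z)\ge\sigma V$. Using (4.1) and $\mu M\le\omega V$, we find

$$D_\nu(z)\ge\sigma V-\mu M\ge\big(\tfrac12\Gamma-2\omega\big)V.$$

Assumption 4.1 makes the error term in Theorem 3.3 or 3.6 at most $\omega V$. Thus

$$\Delta q(s;\mu)\ge\big(\tfrac12\Gamma-3\omega\big)V.$$

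By (4.3),

$$\mu\Delta q_\ell(s)\le\mu\big(\tfrac73\theta\|g_\ell\|+\tfrac{49}{18}\theta^2\|H\|\big)\le3\omega V.$$

Subtracting gives $\Delta q_v(s)\ge(\frac12\Gamma-6\omega)V=\kappa_3V$.

Without bounds, $V\le\theta\|F_{\rm FEAS}\|$, so the first quotient in (4.2) is at most the second. □

No solver can guarantee a threshold of larger order than $V/M$. To see this, consider one variable with $\Delta q_v(s)=\beta s-\frac12\varepsilon s^2$, where $\beta>0$, and with $g_\ell,H\ge0$. For the exact steering step, $V\to\beta\theta$ and $v\to\infty$ as $\varepsilon\downarrow0$. If $\mu M>(1+2/\kappa_3)\beta\theta$, then either $\mu g_\ell>\beta$ or $2\beta/(\mu H)<\kappa_3\theta$. A step with $\Delta q(s;\mu)>0$ satisfies $s<0$ in the first case and $s<2\beta/(\mu H)$ in the second. In both cases it fails (2.3) for small $\varepsilon$.

### 4.2 Failure above the threshold

Fix $\Gamma\in(1,2)$, $\kappa_3\in(\Gamma/2,1)$ and $\beta\ge\hat\delta/\delta$. The following examples have a linear objective, affine constraints, no bounds, and $(x,y)=(0,0)$.

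We specify a positive definite matrix $A$ and a vector $b_v$ of norm $\beta$, and set $J:=A^{1/2}$ and $c:=-A^{-1/2}b_v$. Then

$$J^TJ=A,\qquad-J^Tc=b_v,\qquad\theta=\hat\delta,\qquad V\le\beta\theta.$$

Each example contains a parameter $\varepsilon$ such that $v=\frac12b_v^TA^{-1}b_v\to\infty$ as $\varepsilon\downarrow0$. For small $\varepsilon$, the right-hand side of (2.3) is therefore $\kappa_3V$. Trial steps are computed by Algorithm 1, with any optional stopping test.

**Lemma 4.2** *There is a problem in two variables for which, with the exact steering step, (2.3) fails for every $\mu>0$.*

*Proof* Let $f\equiv0$, and choose $\varphi\in(0,\pi/2)$ with $\kappa_3\cos\varphi>\Gamma/2$. Take $b_v=\beta(\cos\varphi,\sin\varphi)$ and $A=\operatorname{diag}(\varepsilon,\Lambda)$, where $\Lambda>0$ solves

$$\varepsilon\cos^2\varphi+\Lambda\sin^2\varphi=\frac\beta{\Gamma\theta}.$$

For every $\mu$, the full first CG step has length $\Gamma\theta=\Theta(\mu)$. It is returned with $\Delta q_v(s)=\frac12\Gamma\beta\theta$. The step $\theta e_1$ shows that $V\ge\beta\theta\cos\varphi-\frac12\varepsilon\theta^2$. Hence $\Delta q_v(s)<\kappa_3V$ for small $\varepsilon$. □

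One might hope to restore a bound like (4.2) by computing both steps with truncated CG. The next example rules this out.

**Lemma 4.3** *Let $0<\mu_-<\mu_0$. There is a problem with the following properties.*

*(i) The steering step computed by Algorithm 1 is exact, $V\ge\beta\theta/2$, and $M$ is independent of $\mu_-$.*

*(ii) The truncated CG trial step fails (2.3) for every $\mu\in[\mu_-,\mu_0]$.*

*(iii) The exact trial step satisfies (2.3) for every such $\mu$.*

*Proof* Choose $\eta>0$, independently of $\mu_-$, so that

$$\tfrac12\Gamma(\beta+\eta)+(1+\Gamma)\eta<\kappa_3\beta,\qquad\Gamma\eta<(1-\kappa_3)\beta.\tag{4.4}$$

Work in $\mathbb R^{n+1}$ with coordinates $0,\dots,n$. Let $\Lambda:=n^{5/2}$, and define the symmetric matrix $A_0$ by

$$w^TA_0w=\Lambda\Big(\sum_{i=1}^{n-1}(w_i-w_{i+1})^2+w_n^2\Big).$$

Take $A=A_0+\varepsilon I$, $b_v=\beta e_0$ and $f(x)=-(\eta/\mu_0)e_1^Tx$. Since $Ae_0=\varepsilon e_0$, for $\varepsilon\le\beta/\theta$ the truncated CG steering step is the exact solution $r=\theta e_0$. We have $V=\beta\theta-\frac12\varepsilon\theta^2$ and $M=\theta\eta/\mu_0$, which proves (i).

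The trial subproblem has $B=A$, $\Theta=\Gamma\theta$ and $b=\beta e_0+\xi e_1$, where

$$\xi:=\eta\mu/\mu_0\in[\eta\mu_-/\mu_0,\ \eta].$$

Put $a_i:=\beta e_0+\xi e_i$ for $1\le i\le n$. Then $b=a_1$ and

$$A_0a_1=\Lambda(a_1-a_2),\qquad A_0a_i=\Lambda(2a_i-a_{i-1}-a_{i+1})\quad(1<i<n).$$

For $j\le n$ and every $\varepsilon\ge0$, the $j$th Krylov space is therefore $\mathcal K_j=\operatorname{span}\{a_1,\dots,a_j\}$. Let $W_j$ be the maximum of $D$ over $\mathcal K_j$, with $W_0:=0$.

The vectors $d_i:=a_1+\dots+a_i$ are $A_0$-conjugate, with $d_i^TA_0d_i=\Lambda\xi^2$ and $b^Td_i=i\beta^2+\xi^2$. Thus, for $\varepsilon=0$,

$$W_j=\sum_{i=1}^j\frac{(i\beta^2+\xi^2)^2}{2n^{5/2}\xi^2}.$$

As $n\to\infty$, the largest summand tends to zero and $W_n\to\infty$, uniformly over the interval of $\xi$. Fix $n$ so that, throughout this interval,

$$W_j-W_{j-1}<\eta\theta\quad(1\le j\le n),\qquad W_n>\tfrac12(\beta+\eta)\Gamma\theta.\tag{4.5}$$

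Since $A_0$ is positive definite on $\mathcal K_n$, each $W_j$ is continuous in $(\varepsilon,\xi)$. By compactness, (4.5) persists for all sufficiently small $\varepsilon>0$.

A CG iterate $s_j$ inside the trust region, with $j\le n$, maximizes $D$ over $\mathcal K_j$. It therefore satisfies

$$W_j=\tfrac12b^Ts_j\le\tfrac12(\beta+\eta)\Gamma\theta.$$

By (4.5), the algorithm returns $s=s_N$ with $N\le n$, and

$$D(s)\le W_N\le W_{N-1}+\eta\theta\le\tfrac12(\beta+\eta)\Gamma\theta+\eta\theta.$$

Moreover, $\Delta q_v(s)=D(s)-\xi e_1^Ts\le D(s)+\eta\Gamma\theta$. The first inequality in (4.4) now gives (ii) for small $\varepsilon$.

Finally, the exact trial step $s_*$ satisfies $D(s_*)\ge D(r)=V$. Hence $\Delta q_v(s_*)\ge V-\eta\Gamma\theta$, and the second inequality in (4.4) gives (iii) for small $\varepsilon$. □

### 4.3 Overall steering result

The preceding lemmas determine exactly which steering fractions are safe.

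**Theorem 4.4** *Consider the steering loop of [7, Algorithm 4] in exact arithmetic.*

*(i) If $\kappa_3\le1/2$ and Assumption 4.1 holds, then the loop terminates for every problem and every steering step. If $V>0$ and the loop starts from $\mu_{\rm in}$, then it ends with*

$$\mu\ge\min\{\mu_{\rm in},\gamma_\mu\bar\mu\}.$$

*The same conclusions hold for every $\kappa_3\in(0,1)$ if $\Gamma$ is set to $2$.*

*(ii) If $\kappa_3>1/2$ and $\Gamma$ is computed as in [7], then the failures in Lemmas 4.2 and 4.3 occur at the first iteration on suitable equality constrained problems started from $(x,y)=(0,0)$. This holds for any values of the other algorithmic constants.*

*Proof* In (i), we have $\chi>0$, because either $\Gamma>1\ge2\kappa_3$ or $\Gamma=2>2\kappa_3$. If $V>0$, the claims follow from Lemma 4.1.

If $V=0$, then $c=0$, $F_{\rm AL}(\mu)\ne0$ for all $\mu>0$, and the right-hand side of (2.3) is a negative constant. Since $\Delta q(s;\mu)\ge0$ and $\|s\|\le2\hat\delta$,

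$$\Delta q_v(s)\ge-\mu\Delta q_\ell(s)\ge-2\mu\big(\hat\delta\|g_\ell\|+\hat\delta^2\|H\|\big).$$

Thus (2.3) holds for all small $\mu$.

For (ii), choose $\Gamma$ with $1<\Gamma<\min\{2\kappa_3,\frac12(1+1/\gamma)\}$. Let $\beta:=(2\Gamma-1)\gamma^{-i}\hat\delta$, where the integer $i\ge0$ is large enough that $\delta\beta\ge\hat\delta$. Then $\theta=\hat\delta$ and $\gamma^{i+1}\beta<\theta<\gamma^i\beta$. Formula (2.2) returns the chosen $\Gamma$, so Lemmas 4.2 and 4.3 apply. □

## 5 Conclusion

Truncated CG has a sharp guarantee on indefinite models. Without knowing the leftmost eigenvalue, a complete run achieves the optimal decrease of the convexified model at half the radius. Its guaranteed fraction of the globally optimal decrease falls continuously from one half in the convex case to zero in the hard case.

For the adaptive AL method, this gives a precise role to the enlargement factor $\Gamma$, which was introduced in [7] to coordinate two Cauchy steps. Truncated CG can meet any steering fraction below $\Gamma/2$, and in general none above it. The value $\kappa_3=10^{-4}$ used in [7] lies well inside the safe range, provided that the CG tolerance satisfies Assumption 4.1.

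Our steering results concern a single iteration in exact arithmetic. They do not imply that the penalty parameter stays bounded away from zero over a whole run, since $V/M$ may tend to zero.
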